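# Uniqueness of Overcomplete Tensor Decompositions with a Sparse Canonical Polyadic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a CP decomposition with one sparse factor is the only shortest decomposition of its tensor. We fix the third factor arbitrarily and take the other two generic, with $n$ rows each. A single invariant $\kappa_n$ of the fixed factor then decides the question up to an absolute constant: the decomposition is unique if $\kappa_n\le\varepsilon n^2$, and is not unique if $\kappa_n>n^2$. This gives uniqueness for $n\times n\times n$ tensors of rank quadratic in $n$, whereas earlier criteria for an arbitrary fixed factor reach only linear rank. We specialize the result to a counting criterion for sparsity patterns, and give an algorithm that finds the decomposition when each slice involves few components.

**Index Terms:** Tensor decomposition, sparse CP decomposition, identifiability, overcomplete tensors, Kruskal's theorem.

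## I. Introduction

Much of the appeal of the canonical polyadic (CP) decomposition comes from its uniqueness. The rank-one terms of a tensor are often determined by the tensor, even when they outnumber its dimensions, and so they can be interpreted as components of the data.

Jain, Gutierrez and Haupt [1] studied the completion of tensors $\underline X=[A,B,C]$ with $F$ terms whose factor $C$ is sparse. Their error bound concerns the entries of $\underline X$. It scales with $(n_1+n_2)F+\|C\|_0$, which they interpret as the number of degrees of freedom. In their model $F$ is only an upper bound on the rank, and the factors need not be identifiable.

This suggests a basic question: *for which sparse factors $C$ is the sparse decomposition the canonical one?* That is, when does $\underline X$ have rank $F$ and no other decomposition of that length, sparse or dense? Theorems on generic tensors do not answer this, because sparse factors form a set of measure zero. We will see that the answer is not determined by $F$ and $\|C\|_0$.

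### A. Our Contributions

Theorem 1 gives a sufficient condition and a necessary condition for uniqueness, for every fixed $C$ and generic $A,B$. The two differ by a constant factor when $n_1$ and $n_2$ are comparable.

One consequence is that uniqueness holds for up to $\varepsilon n^2$ terms whenever each slice involves at most $\varepsilon n/2$ of them and no two columns of $C$ are parallel. Another is a multiplicative counterpart of Kruskal's additive bound. We also characterize the identifiable sparsity patterns up to constants, and give a decomposition algorithm for the row-sparse case.

### B. Relation with existing works

Kruskal's theorem [2] gives uniqueness when $k_A+k_B+k_C\ge 2F+2$, where $k_C$ is the largest $k$ such that any $k$ columns of $C$ are independent. Its extensions by Domanov and De Lathauwer [3], [4] and by Lovitz and Petrov [5] also apply to prescribed factors. For $n\times n\times n$ tensors, all of these stop at $F=O(n)$.

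Quadratic bounds are known in three settings:

- all three factors are generic [6]–[8];
- $C$ has full column rank [4], [9], which forces $F\le n_3$;
- $C$ has special structure, such as a Vandermonde matrix [10].

Structured sparsity was used in [11] to identify a class of Tucker decompositions. To our knowledge, no superlinear bound was known in the cubic format for an arbitrary prescribed factor or sparsity pattern.

Polynomial-time algorithms in the cubic format are known under the conditions of Kruskal and of Lovitz and Petrov [12]. They are also known up to rank nearly $2n$ for generic factors [13], [14], and nearly $n^{3/2}$ for random factors [15]. Our algorithm combines a generalized Schur complement with Jennrich's method [16].

The proof adapts two known ideas. Lemma 2 differentiates a rank condition, in the spirit of Flanders' argument for spaces of matrices of bounded rank [17]. We also use leading terms to bound products of subspaces by sums of sets, as in [18].

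### C. Outline

Section II sets up the problem, and Section III states the main theorem and its consequences for sparse factors. Section IV gives the algorithm and Section V concludes. The proofs of the results in Section III are in the Appendix.

### D. Notation

We write $[N]=\{1,\dots,N\}$ and
$$[A,B,C]=\sum_{f=1}^F a_f\circ b_f\circ c_f ,$$
where $a_f,b_f,c_f$ are the columns of the factors. The pairing $\langle x,y\rangle=\sum_i x_iy_i$ is bilinear, and $M^+$ is the pseudoinverse of $M$.

All fields are subfields of $\mathbb C$. The field generated by the entries of $C$ is $\mathbb Q(C)$, and $\operatorname{trdeg}(\cdot/\mathbb K)$ is transcendence degree over $\mathbb K$. For a nonzero vector $v$, $[v]$ is the tuple of ratios of its coordinates to a nonzero coordinate. A subspace is *defined over* $\mathbb K$ if it has a basis with entries in $\mathbb K$.

## II. Problem Setup

### A. Data model

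Fix $C\in\mathbb C^{n_3\times F}$ with no zero column. Let $A\in\mathbb C^{n_1\times F}$ and $B\in\mathbb C^{n_2\times F}$, and put $n=\min(n_1,n_2)$.

We call $(A,B)$ *generic* if its entries are algebraically independent over $\mathbb Q(C)$. This holds for almost every real or complex pair. In particular, it holds for almost every pair satisfying the entrywise bounds of [1].

The decomposition $\underline X=[A,B,C]$ is *unique* if every expression of $\underline X$ as a sum of at most $F$ complex rank-one tensors consists of these same $F$ terms. Uniqueness implies that $\underline X$ has rank $F$.

### B. The collision number

Let $Q\subseteq\mathbb C^{n_3}$ be a subspace. Divide the columns of $C$ that lie outside $Q$ into *classes*, placing two columns in the same class when they are parallel modulo $Q$. Set
$$\phi_n(r)=r\,(\min(r,n)-1),\qquad P_n(Q)=\sum_{\text{classes }K}\phi_n(|K|).$$
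The *collision number* of $C$ is
$$\kappa_n(C)=\inf\{\kappa\ge F:\ P_n(Q)\le\kappa\dim Q\ \text{ for every subspace }Q\}.$$
Taking $Q=0$ shows that it is infinite if two columns of $C$ are parallel.

The definition comes from a count of parameters. Modulo $Q$, a class of $r\le n$ terms is seen only through one matrix of rank $r$. That matrix can be split into rank-one terms in an $r(r-1)$-dimensional family of ways. The part of the tensor along $Q$ supplies only $n_1n_2\dim Q$ equations with which to remove this freedom.

## III. Main result

Up to a constant, the obstruction just described and the trivial bound on the rank are the only ones.

**Theorem 1.** *Let $\varepsilon=10^{-10}$, let $C$ have no zero column, and let $(A,B)$ be generic.*

*(a) If $\kappa_n(C)\le\varepsilon n^2$, then $[A,B,C]$ is unique.*

*(b) If $\kappa_n(C)>n_1n_2$, then $[A,B,C]$ is not unique.*

*Proof.* See Appendix A. ∎

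The idea of part (a) is as follows. Suppose that the matrices $b'_g\otimes c'_g$ of a competing decomposition add $\alpha$ dimensions to the span of the $b_f\otimes c_f$. Then every row of $A$ satisfies at least $\alpha$ linear equations. We show that all these equations together depend on fewer than $n_1\alpha$ parameters, however large $F$ is compared with $\alpha$. For $\alpha>0$ this contradicts the genericity of $A$.

We have not optimized $\varepsilon$, and the improvement over earlier criteria is asymptotic.

### A. Sparse Factor Case

Throughout this subsection $(A,B)$ is generic. In the first corollary the nonzero entries of $C$ are arbitrary, so they may be binary or lie on a grid.

**Corollary 1.** *Suppose that $F\le\varepsilon n^2$ and that no two columns of $C$ are parallel. Then $[A,B,C]$ is unique under either of the following conditions:*

*(a) every row of $C$ has at most $\varepsilon n/2$ nonzero entries;*

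*(b) $F\le\varepsilon n\,k_C/3$.*

When the nonzero entries are generic, the criterion becomes combinatorial. Let $T_f\subseteq[n_3]$ be the support of $c_f$. For $D\subseteq[n_3]$ and $l\notin D$, put
$$r_0(D)=|\{f:T_f\subseteq D\}|,\qquad r_l(D)=|\{f:T_f\setminus D=\{l\}\}|.$$
Consider the conditions
$$F\le\eta n^2,\qquad r_0(D)\le\eta n|D|,\qquad \sum_{l\notin D}\phi_n(r_l(D))\le\eta n^2|D|\qquad\text{for all }D\subseteq[n_3].\tag{1}$$

**Corollary 2.** *Let $n_1=n_2=n$, and let the nonzero entries of $C$ be algebraically independent over $\mathbb Q$. For uniqueness, it is necessary that (1) hold with $\eta=1$, and sufficient that it hold with $\eta=\eta_0:=\varepsilon^2/400$.*

**Corollary 3.** *In the setting of Corollary 2, let $n\ge1/\eta_0$ and $2\le F\le\eta_0\,n\min(n,n_3)/2$. Suppose that each entry of $C$ is nonzero independently with probability $p\ge32\log(Fn_3)/n_3$. Then the decomposition is unique with probability at least $1-2/(Fn_3^2)$.*

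*Proof of Corollaries 1–3.* See Appendix C. ∎

**Remark 1.** Every $n\times n\times n_3$ tensor has rank at most $n\min(n,n_3)$, so the range of $F$ in Corollary 3 is optimal up to a constant. For $n_1=n_2=n$, Kruskal's theorem allows $F\le n+k_C/2-1$. Corollary 1(b) allows $F$ of order $n\min(n,k_C)$.

**Remark 2.** The count of degrees of freedom in [1] does not decide uniqueness. Take $n_1=n_2=n$ and index the rows of $C$ by $0,\dots,n$. For each $l\in[n]$, use $r=\lceil\sqrt n\rceil+1$ pairwise nonparallel columns with support $\{0,l\}$. Then $F\sim n^{3/2}$, and $(n_1+n_2)F+\|C\|_0\sim2n^{5/2}$ is far below the number of entries of the tensor. However,
$$P_n(\mathbb Ce_0)=nr(r-1)>n^2 .$$
The proof of Theorem 1(b) therefore gives infinitely many decompositions with this same $C$.

If instead the same number of nonparallel two-entry columns is spread evenly over the rows, each row has $O(\sqrt n)$ nonzero entries. Corollary 1(a) then gives uniqueness for large $n$, with the same $F$ and $\|C\|_0$.

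## IV. The Algorithmic framework

Let $X_l=A\operatorname{diag}(C_{l,:})B^T$ be the $l$th slice. The algorithm isolates the terms that occur in one slice and then separates them from each other.

> **Algorithm 1.** For each $l$ with $X_l\neq0$:
>
> **S1.** Choose matrices $P$ and $R$ whose kernels are the column spaces of $X_l$ and $X_l^T$, respectively.
>
> **S2.** For each $j\in[n_3]$, set $Z_j=X_j-X_jR^T(PX_jR^T)^+PX_j$.
>
> **S3.** Draw a standard Gaussian $\theta\in\mathbb R^{n_3}$. Let the columns $\hat a_i$ of $\hat A$ be the eigenvectors of $(\sum_j\theta_jZ_j)X_l^+$ with nonzero eigenvalues.
>
> **S4.** For each $i$, record the tensor whose $j$th slice is $\hat a_i$ times row $i$ of $\hat A^+Z_j$.
>
> **Output:** the recorded tensors, without repetitions.

**Theorem 2.** *Suppose that each row of $C$ has at most $r$ nonzero entries and that no two columns of $C$ are parallel. Suppose also that any set of at most $2r$ columns of $A$, or of $B$, is independent. Then Algorithm 1 returns the $F$ terms of $[A,B,C]$ with probability one. It uses polynomially many arithmetic operations and at most $n_3$ eigendecompositions.*

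*Proof.* Let $S$ be the support of row $l$ of $C$. Let $S'$ be the support of row $j$ with $S$ removed. Write
$$X_j=A_S\operatorname{diag}(C_{j,S})B_S^T+A_{S'}EB_{S'}^T,$$
where $E$ is diagonal and invertible.

We have $PA_S=0$ and $RB_S=0$, while $PA_{S'}$ and $RB_{S'}$ have full column rank. Hence
$$(PX_jR^T)^+=((RB_{S'})^T)^+E^{-1}(PA_{S'})^+ .$$
Substituting in S2 gives $Z_j=A_S\operatorname{diag}(C_{j,S})B_S^T$.

The matrix in S3 is therefore $A_S\operatorname{diag}(\langle\theta,c_f\rangle/C_{l,f})_{f\in S}A_S^+$. Almost surely these diagonal entries are nonzero and distinct, because no two columns of $C$ are parallel. So $\hat A$ equals $A_S$ up to order and scaling, and S4 records the terms indexed by $S$. Every term occurs in some slice. ∎

Under the hypotheses of Corollary 1(a), the output is the unique shortest decomposition. With two nonzero entries per column, this covers $n\times n\times n$ tensors of rank $\Theta(n^2)$.

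## V. Conclusion and Future Directions

For $n_1=n_2$, we have determined up to an absolute constant which fixed factors, and which sparsity patterns, give a unique CP decomposition when the other two factors are generic.

Three questions remain open. The first is the best constant. The second is the gap between $\min(n_1,n_2)^2$ and $n_1n_2$ in very unbalanced formats. The third is a quantitative form of Theorem 1, which would turn the error bounds of [1] into bounds on the estimated factors.

## VI. Appendix

We use standard properties of transcendence degree and of derivations in characteristic zero, together with three classical facts.

- **Matroid union** [19]. In a finite family of vectors indexed by $G$, the largest union of $m$ independent sets has size $\min_{T\subseteq G}(|G\setminus T|+m\operatorname{rank}T)$.
- **Hopf's lemma.** Over an algebraically closed field, suppose a bilinear map $U\times V\to E$ of nonzero finite-dimensional spaces has no zero divisors. Then $\dim E\ge\dim U+\dim V-1$.
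- **The Loomis–Whitney inequality** [20]. A finite set $S\subset\mathbb Z^e$ with $e\ge2$ satisfies $|S|^{e-1}\le\prod_{i=1}^e|\operatorname{pr}_iS|$, where $\operatorname{pr}_i$ deletes coordinate $i$.

### A. Proof of Main Theorem

Let $t\ge2$ and $m=33t$. Call $C\in\mathbb C^{t\times F}$ *reduced* if it has the following two properties:

- **(R1)** Its columns can be partitioned into at most $t$ independent sets.
- **(R2)** $P_m(Q)\le m^2\dim Q$ for every subspace $Q\subseteq\mathbb C^t$.

In that case $F\le t^2$, and no two columns are parallel. Moreover, for generic $B\in\mathbb C^{m\times F}$ the matrices $b_f\otimes c_f$ are independent, even if only the first $t$ rows of $B$ are kept. To see this, specialize to $b_f=e_i$ for $f$ in the $i$th independent set.

The theorem will follow from the next lemma.

**Lemma 1.** *Let $C$ be reduced, and let the entries of $B\in\mathbb C^{m\times F}$ be algebraically independent over $\mathbb Q(C)$. Append $\alpha\le F$ arbitrary pairs $(b_f,c_f)$ such that the matrices $b_f\otimes c_f$, for $f\in J:=[F+\alpha]$, are independent. Let $\widetilde L$ be their span. Let $\mathbb K$ be the algebraic closure of the field generated by the entries of all $F+\alpha$ pairs.*

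*(a) If $b'_g\otimes c'_g$, $g\in G$, are linearly independent elements of $\widetilde L$ and $|G|\le F$, then*
$$\sum_{g\in G}\operatorname{trdeg}([b'_g],[c'_g]/\mathbb K)\le556\,m\alpha .$$

*(b) If $\alpha=0$, every rank-one element of $\widetilde L$ is a multiple of some $b_f\otimes c_f$.*

*Proof.* See Appendix B. ∎

We prove Theorem 1(a) in three steps.

**Step 1: the reduced case.** Suppose that $C$ is reduced, $n_2=m$, $n_1\ge600m$, and $(A,B)$ is generic. Take a shortest decomposition $[A',B',C']$ of $[A,B,C]$, with $F'\le F$ terms. By minimality, the matrices $b'_g\otimes c'_g$ are independent.

Let $L'$ be their span, let $L$ be the span of the $b_f\otimes c_f$, and put $\alpha=\dim(L+L')-F$. Complete the basis of $L$ to a basis of $L+L'$ using $\alpha$ of the primed pairs, and apply Lemma 1(a). The field $\mathbb E$ generated over $\mathbb K$ by all the $[b'_g]$ and $[c'_g]$ satisfies
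$$\operatorname{trdeg}(\mathbb E/\mathbb Q(B,C))\le\alpha(m+t)+556m\alpha\le558m\alpha .$$

The subspace $\{x\in\mathbb C^F:\sum_fx_f\,b_f\otimes c_f\in L'\}$ is defined over $\mathbb E$ and has dimension $F'-\alpha$. It contains every row of $A$. Consequently
$$n_1F=\operatorname{trdeg}(A/\mathbb Q(B,C))\le558m\alpha+n_1(F'-\alpha).$$
Since $n_1\ge600m$, this forces $\alpha=0$ and $F'=F$.

By Lemma 1(b), after reordering and rescaling we have $b'_f\otimes c'_f=b_f\otimes c_f$ for all $f$. The independence of these matrices gives $a'_f=a_f$.

**Step 2: projection to the reduced case.** Assume $\kappa:=\kappa_n(C)\le\varepsilon n^2$, and set $t=\lfloor n/20000\rfloor$. Since $\kappa\ge1$, we have $t\ge5$ and $n\le24000t$. Therefore $F\le\kappa\le t^2/16$.

We claim that a set $T$ of columns of rank $u$ satisfies $|T|\le\lfloor t/2\rfloor u$. If $u=1$, then $|T|=1$. If $u\ge2$, choose a hyperplane $Q$ of the span of $T$ that contains no column of $T$. All of $T$ lies in one class, so $\phi_n(|T|)\le t^2u/16$. If $|T|>\lfloor t/2\rfloor u$, then $|T|\ge t$ and $\phi_n(|T|)\ge u(t-1)^2/2$, which is a contradiction.

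By matroid union, the columns split into $\lfloor t/2\rfloor$ independent sets. Subdividing these gives at most $t/2+F/t\le t$ independent sets, each of size at most $t$.

Choose $\Pi\in\mathbb C^{t\times n_3}$ with entries algebraically independent over $\mathbb Q(A,B,C)$. It preserves the independence of each of these sets, so $\Pi C$ satisfies (R1). The pair $(A,B)$ remains generic for $\Pi C$.

To verify (R2), let $Q'\subseteq\mathbb C^t$ have dimension $\delta$. If $\delta\ge t-1$, then $P_m(Q')\le mF\le m^2\delta$. So assume $\delta\le t-2$. Let $Q$ be the span of all vectors $c_f-\lambda c_g$ for which $\Pi c_f,\Pi c_g\notin Q'$ and $\Pi(c_f-\lambda c_g)\in Q'$.

Suppose that $s=2\delta+1$ of these vectors are independent. They form a matrix $\Gamma$ with entries in $\mathbb L=\mathbb Q(C,\lambda_1,\dots,\lambda_s)$, and $\operatorname{rank}(\Pi\Gamma)\le\delta$. This places $\Pi$ on a variety defined over $\mathbb L$ of codimension
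$$(t-\delta)(s-\delta)\ge2\delta+2>s .$$
That is impossible, because $\operatorname{trdeg}(\Pi/\mathbb L)\ge tn_3-s$. Hence $\dim Q\le2\delta$.

Since $\Pi Q\subseteq Q'$, each class of $\Pi C$ modulo $Q'$ is also a class of $C$ modulo $Q$. Thus $P_m(Q')$, computed for $\Pi C$, is at most $P_n(Q)\le2\kappa\delta\le m^2\delta$. So $\Pi C$ is reduced.

**Step 3: lifting.** Let a bar denote restriction to the first $m$ rows. Since $n_1\ge20000t\ge600m$, Step 1 shows that $[A,\bar B,\Pi C]$ is unique. In particular it has rank $F$. Hence the $a_f\otimes\bar b_f$ are independent, and so are the $a_f\otimes c_f$.

Let $[A',B',C']=[A,B,C]$ have at most $F$ terms. Projecting shows that it has exactly $F$ terms and that, after reordering and rescaling, $a'_f=a_f$ and $\bar b'_f=\bar b_f$. The first independence statement gives $c'_f=c_f$, and the second then gives $b'_f=b_f$. This proves (a).

**Proof of Theorem 1(b).** Every tensor of this format has rank at most $n_1n_2$, which settles the case $F>n_1n_2$. Otherwise there is a subspace $Q$ with $P_n(Q)>n_1n_2\dim Q$.

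Consider the map $(M_f)_f\mapsto\sum_fM_f\otimes c_f$ on $F$-tuples of rank-one matrices. Its domain is irreducible of dimension $F(n_1+n_2-1)$.

Modulo $\mathbb C^{n_1\times n_2}\otimes Q$, a point of the image is determined by one matrix of rank at most $|K|$ for each class $K$. Matrices of rank at most $r$ form a variety of dimension $r(n_1+n_2-r)$ if $r\le n$, and of dimension $n_1n_2$ otherwise. In both cases this dimension is at most $r(n_1+n_2-1)-\phi_n(r)$. The image therefore has dimension at most
$$F(n_1+n_2-1)-P_n(Q)+n_1n_2\dim Q ,$$
which is less than the dimension of the domain. So every nonempty fibre is infinite. ∎

### B. Proof of Lemma 1

The plan is to expose the $m$ rows one at a time. At a well-chosen row we obtain two small subspaces that constrain most of the matrices $b'_g\otimes c'_g$ at once.

Let $y^1,\dots,y^m\in\mathbb C^J$ be the rows of the matrix with columns $b_f$, $f\in J$. For $x\in\mathbb C^J$, the $j$th row of $\sum_fx_f\,b_f\otimes c_f$ is
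$$M_j(x)=\sum_{f\in J}y^j_fx_fc_f .$$
For a linear form $w$ on $\mathbb C^t$, write $x*w=(x_f\,w(c_f))_{f\in J}$.

Let $\mathbb K_h$ be the algebraic closure of the field generated by the entries of all $c_f$, $f\in J$, and of $y^1,\dots,y^h$. Thus $\mathbb K_m=\mathbb K$. Define
$$N_h=\{x:M_j(x)=0\text{ for }j\le h\},\qquad Q_h=M_{h+1}(N_h),\qquad \Delta_h=|J|-\operatorname{trdeg}(\mathbb K_{h+1}/\mathbb K_h).$$
For $c\ne0$, define
$$N_h(c)=\{x:M_j(x)\in\mathbb Cc\text{ for }j\le h\},\qquad \rho_h(c)=\dim N_h(c)-\dim N_h,\qquad d_h(c)=\operatorname{trdeg}([c]/\mathbb K_h).$$
We have $0\le\rho_h(c)\le h$. Also $d_h(c)\le t$, and $d_h(c)$ is nonincreasing in $h$.

Put $H=\{t,\dots,m-1\}$, so that $|H|=32t$. Then
$$\sum_{h\in H}\dim Q_h\le\alpha,\qquad\sum_{h\in H}\Delta_h\le(m+t)\alpha .\tag{2}$$
For the first inequality, note that $\dim Q_h=\dim N_h-\dim N_{h+1}$. Also $\dim N_t\le\alpha$, because the original $F$ matrices are independent on their first $t$ rows. The second inequality follows from $\operatorname{trdeg}(\mathbb K_m/\mathbb K_0)\ge mF-t\alpha$.

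The difference $\dim N_h(c)-\dim N_{h+1}(c)$ is the dimension of $M_{h+1}(N_h(c))$ modulo $\mathbb Cc$. Since $M_{h+1}(N_h(c))\supseteq Q_h$, we obtain
$$\rho_{h+1}(c)-\rho_h(c)\le\mathbf 1\{c\in Q_h\}.\tag{3}$$

Call $c$ *stable at $h$* if $c\notin Q_h$, $\rho_{h+1}(c)=\rho_h(c)$, and $d_{h+1}(c)=d_h(c)$. For stable $c$, the same comparison of dimensions gives
$$M_{h+1}(N_h(c))\subseteq Q_h+\mathbb Cc .\tag{4}$$

**Lemma 2.** *For each $h<m$ there is a subspace $W_h\subseteq\mathbb C^J$ of dimension $\Delta_h$, defined over $\mathbb K$, with the following property. If $c$ is stable at $h$, $x\in N_{h+1}(c)$, and $w$ vanishes on $Q_h+\mathbb Cc$, then $x*w\in W_h$.*

*Proof.* Write $y=y^{h+1}$. Choose a transcendence basis of $\mathbb K_{h+1}/\mathbb K_h$ among the coordinates of $y$, and let $\partial_i$ be the corresponding partial derivatives. The vectors $\partial_iy$ are linearly independent. Define
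$$W_h=\{z:\langle\partial_iy,z\rangle=0\text{ for all }i\}.$$

Scale $c$ so that one coordinate equals $1$. Since $d_{h+1}(c)=d_h(c)$, the chosen transcendence basis remains algebraically independent over $\mathbb K_h(c)$. So each $\partial_i$ extends to a derivation $\partial$ of $\mathbb C$ that vanishes on $\mathbb K_h(c)$.

Differentiating the relations $M_j(x)\in\mathbb Cc$ for $j\le h$ gives $\partial x\in N_h(c)$. Differentiating the relation for $j=h+1$ gives
$$\sum_f(\partial y_f)x_fc_f+M_{h+1}(\partial x)\in\mathbb Cc .$$
Apply $w$ and use (4). The result is $\langle\partial_iy,x*w\rangle=0$. ∎

**Proof of Lemma 1(b).** If $\alpha=0$, then (2) gives $Q_h=0$ and $W_h=0$ for all $h\in H$. For any $c\neq 0$, both $\rho_h(c)$ and $d_h(c)$ are then nonincreasing for $h\ge t$, and both start at most at $t$. So $c$ is stable at some $h\in H$.

Suppose that $\sum_fx_f\,b_f\otimes c_f=b\otimes c$. By Lemma 2, $x*w=0$ whenever $w(c)=0$. Hence $x$ is supported on columns parallel to $c$, and there is at most one such column.

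**Proof of Lemma 1(a).** Put $d_g=d_m(c'_g)$ and $\rho_g=\rho_m(c'_g)$. Since $N_m=0$, the space $\{b:b\otimes c'_g\in\widetilde L\}$ has dimension $\rho_g$. It is defined over $\mathbb K([c'_g])$ and contains $b'_g$. Hence
$$\operatorname{trdeg}([b'_g],[c'_g]/\mathbb K)\le\omega_g:=d_g+\rho_g-1\le2m .$$
We bound $\sum_g\omega_g$ in three steps.

**Step 1: choice of a row.** Let $u_g$ be the number of $h\in H$ with $c'_g\in Q_h$. By linear independence, at most $m\dim Q_h$ indices $g$ have $c'_g\in Q_h$. So (2) gives $\sum_gu_g\le m\alpha$. Discard the indices with $u_g>t$. There are at most $33\alpha$ of them, and their total weight is at most $66m\alpha$.

For a remaining index $g$, (3) shows that $\rho_h(c'_g)$ decreases at most $t+u_g\le2t$ times on $H$. Also $d_h(c'_g)$ decreases at most $t$ times. Thus $c'_g$ is unstable at no more than $4t$ values of $h\in H$.

By (2), at most $4t$ values of $h\in H$ have $\dim Q_h>\alpha/(4t)$, and at most $4t$ have $\Delta_h>9\alpha$. Exclude these values. Each remaining $c'_g$ is then stable at $20t$ or more of the values that are left.

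Averaging with the weights $\omega_g$, we find a non-excluded $h$ and a set $G_1$ of indices that are stable at $h$ such that
$$\sum_{g\in G}\omega_g\le66m\alpha+2\sum_{g\in G_1}\omega_g .\tag{5}$$
Fix this $h$. Write $Q=Q_h$, $W=W_h$, $\delta=\dim Q$, and $J_0=\{f\in J:c_f\in Q\}$. Both subspaces are defined over $\mathbb K$. Using (R1) for the last bound, we have
$$\delta\le\frac{\alpha}{4t},\qquad\dim W\le9\alpha,\qquad|J_0|\le t\delta+\alpha\le2\alpha .\tag{6}$$
For each $g\in G_1$ we have $c'_g\notin Q$, and Lemma 2 gives
$$N_m(c'_g)*w\subseteq W\quad\text{whenever $w$ vanishes on }Q+\mathbb Cc'_g .\tag{7}$$

**Step 2: the sum of the $d_g$.** Let $\mathcal W$ be the $\mathbb K$-space of linear forms over $\mathbb K$ that vanish on $Q$. Since $\mathbb K$ is infinite, some $w_0\in\mathcal W$ is nonzero on every $c_f$ with $f\notin J_0$ and on every $c'_g$ with $g\in G_1$. Rescale so that $w_0(c'_g)=1$.

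Let $x_g\in\mathbb C^J$ be the coefficient vector of $b'_g\otimes c'_g$. The vectors $x_g$ are linearly independent. Define
$$\mathcal Z_g=\{w(c'_g):w\in\mathcal W\},\qquad e_g=\operatorname{trdeg}(\mathcal Z_g/\mathbb K).$$
Then $1\in\mathcal Z_g$ and $d_g\le e_g+\delta$. Put $\bar e_g=0$ if $e_g=1$ and $\delta\ge1$, and put $\bar e_g=e_g$ otherwise. In all cases $d_g\le\bar e_g+2\delta$. Number $G_1$ as $1,2,\dots$ so that $\bar e_g$ is nonincreasing.

The $\mathbb K$-space
$$V=\{y*w_0:\ y\in\mathbb K^J,\ \langle y,W\rangle=0\}$$
has codimension at most $\dim W+|J_0|\le11\alpha$ in $\mathbb K^J$. Take $y$ as in this definition and $w\in\mathcal W$. Applying (7) to the form $w-w(c'_g)w_0$ gives
$$\langle y*w,x_g\rangle=w(c'_g)\,\langle y*w_0,x_g\rangle\qquad(g\in G_1).\tag{8}$$

Define the $\mathbb K$-subspace
$$\mathcal E_g=\{\langle u,x_g\rangle:\ u\in\mathbb K^J,\ \langle u,x_i\rangle=0\text{ for }i<g\}$$
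of $\mathbb C$. Define $\mathcal V_g\subseteq\mathcal E_g$ in the same way, with $u$ restricted to $V$. By (8), $\mathcal Z_g\mathcal V_g\subseteq\mathcal E_g$.

Put $\tau_g=\dim_{\mathbb K}\mathcal E_g$, $v_g=\dim_{\mathbb K}\mathcal V_g$, and $\sigma_g=\tau_g-v_g$. Then
$$\sum_g\sigma_g\le11\alpha,\qquad\tau_1+\dots+\tau_g\ge g .\tag{9}$$
For the first inequality, $\sum\tau_g$ and $\sum v_g$ are the dimensions of the images of $\mathbb K^J$ and $V$ under the map $u\mapsto(\langle u,x_g\rangle)_g$. For the second, the vectors $u\in\mathbb K^J$ orthogonal to $x_1,\dots,x_g$ form a space of codimension $\tau_1+\dots+\tau_g$. Its annihilator in $\mathbb C^J$ has that dimension and contains these $g$ independent vectors.

We claim that
$$\tau_g\bar e_g\le2m\sigma_g .\tag{10}$$
This is immediate if $\bar e_g=0$ or $v_g=0$. Two cases remain.

*Case $\bar e_g=1$.* Here $Q=0$. Let $s=\dim_{\mathbb K}\mathcal Z_g\ge2$. The vector $c'_g$ lies in an $s$-dimensional subspace defined over $\mathbb K$. So $x_g$ lies in a subspace defined over $\mathbb K$ of dimension at most $ms$, which gives $\tau_g\le ms$. Hopf's lemma gives $\sigma_g\ge s-1\ge s/2$, and (10) follows.

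*Case $\bar e_g=e\ge2$.* Choose $z_1,\dots,z_e\in\mathcal Z_g$ algebraically independent over $\mathbb K$. Choose a basis of the $\mathbb K(z)$-span of $\mathcal V_g$ and clear denominators. This identifies $\mathcal V_g$ with a space of vectors of polynomials in $z$.

Under a monomial order, $\mathcal V_g$ has exactly $v_g$ leading monomials. Group their exponents by vector position into sets $S_j\subset\mathbb Z^e$. Multiplication by $z_i$ shifts exponents in direction $i$, and so creates at least one new exponent on each occupied line in that direction. Since $\mathcal V_g+z_i\mathcal V_g\subseteq\mathcal E_g$, it follows that $\sigma_g\ge\sum_j|\operatorname{pr}_iS_j|$ for every $i$.

Average over $i$, and use the arithmetic–geometric mean inequality and Loomis–Whitney. This gives
$$\sigma_g\ge\sum_j|S_j|^{1-1/e}\ge v_g^{1-1/e}.$$
As $v_g\le|J|\le2t^2$, we get $\tau_ge\le\sigma_g\big(e+e(2t^2)^{1/e}\big)$. The function $e\mapsto e(2t^2)^{1/e}$ is convex on $[2,t]$ and is at most $3t$ at both endpoints. Thus $\tau_ge\le4t\sigma_g$, which proves (10).

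Because $\bar e_g$ is nonincreasing, summation by parts and (9) give $\sum\bar e_g\le\sum\tau_g\bar e_g\le22m\alpha$. Together with (6) and $F\le t^2$, this yields
$$\sum_{g\in G_1}d_g\le22m\alpha+2\delta F\le23m\alpha .\tag{11}$$

**Step 3: the sum of the $\rho_g-1$.** Suppose that the $c'_g$ with $g\in T\subseteq G_1$ have rank $u$ modulo $Q$. The independence of the matrices $b'_g\otimes c'_g$ gives $|T|\le m(u+\delta)$.

By matroid union, all but at most $m\delta\le9\alpha$ elements of $G_1$ can be partitioned into sets $I_1,\dots,I_m$, on each of which the $c'_g$ are independent modulo $Q$. Let $G_2$ be the union of these sets. For $g\in G_2$, define

- $\mu_g$, the number of $f\in[F]\setminus J_0$ with $c_f$ parallel to $c'_g$ modulo $Q$;
- $\nu_g$, the number of $g'\in G_2$ with $c'_{g'}$ parallel to $c'_g$ modulo $Q$.

*Claim.* Let $I\subseteq I_j$. Let $\Lambda_g$, $g\in I$, be subspaces of $\mathbb C^J$ whose sum is direct. Suppose that $\Lambda_g*w\subseteq W$ whenever $w$ vanishes on $Q+\mathbb Cc'_g$. Then
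$$\sum_{g\in I}(\dim\Lambda_g-\mu_g)\le45\alpha .\tag{12}$$

To prove this, let $s=\sum_{g\in I}\dim\Lambda_g$. Choose $J_*\subseteq J$ of size $s$ such that restriction to the coordinates in $J_*$ is injective on $\bigoplus_{g\in I}\Lambda_g$.

Let $S$ be a uniformly random subset of $I$, and put $Q_S=Q+\operatorname{span}\{c'_g:g\in S\}$. Choose $w$ that vanishes on $Q_S$ and on no $c_f$ outside $Q_S$. The map $x\mapsto x*w$ sends $\bigoplus_{g\in S}\Lambda_g$ into $W$. Its kernel consists of vectors supported on $\{f:c_f\in Q_S\}$. Therefore
$$\sum_{g\in S}\dim\Lambda_g\le\dim W+|\{f\in J_*:c_f\in Q_S\}| .$$

The event $c_f\in Q_S$ has probability $1$ if $f\in J_0$. It has probability $1/2$ if $c_f\notin Q$ is parallel modulo $Q$ to some $c'_g$ with $g\in I$, and there are at most $\alpha+\sum_{g\in I}\mu_g$ such indices $f$. For every other $f$, its probability is at most $1/4$. Taking expectations gives
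$$\frac s2\le\dim W+|J_0|+\frac s4+\frac14\Big(\alpha+\sum_{g\in I}\mu_g\Big).$$
By (6), this proves (12).

By (7), the claim applies to $\Lambda_g=N_m(c'_g)$, which has dimension $\rho_g$. It also applies when $\Lambda_g$ is the span of the vectors $x_{g'}$ counted by $\nu_g$. In the first case the sum is direct because the $c'_g$, $g\in I$, are independent. In the second it is direct because the $x_{g'}$ are independent.

In each case take $I$ to be the set of indices in $I_j$ whose term in (12) is positive, and sum over $j$. With $\lambda_g=\max(\rho_g,\nu_g)$, we obtain
$$\sum_{g\in G_2}\max(\lambda_g-\mu_g,0)\le90m\alpha .\tag{13}$$

If $\lambda_g\ge2\mu_g$, then $\rho_g-1\le2(\lambda_g-\mu_g)$. By (13), these indices contribute at most $180m\alpha$ to $\sum(\rho_g-1)$.

Every other $g\in G_2$ corresponds to a class $K$ of $C$ modulo $Q$ with $|K|=\mu_g$. Since $\nu_g<2\mu_g$, fewer than $2|K|$ such indices correspond to $K$. Since $\rho_g\le\min(2\mu_g-1,m)$, each of them has $\rho_g-1\le2(\min(|K|,m)-1)$. By (R2) and (6), they contribute at most
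$$4P_m(Q)\le4m^2\delta\le33m\alpha .$$

The indices in $G_1\setminus G_2$ contribute at most $9m\alpha$. Hence $\sum_{g\in G_1}(\rho_g-1)\le222m\alpha$. Combining this with (5) and (11),
$$\sum_{g\in G}\omega_g\le\big(66+2(23+222)\big)m\alpha=556m\alpha .\qquad∎$$

### C. Proofs of the Corollaries

Throughout, $Q$ is a subspace of dimension $\delta$.

**Proof of Corollary 1.** We may assume $F\ge2$. Let $N$ be the number of columns that lie in classes of size at least two. Then $P_n(Q)\le nN$.

(a) Choose a set $D$ of $\delta$ coordinates such that restriction to $D$ is injective on $Q$. Two columns of one class cannot both vanish on $D$, since they would then be parallel. So at least half of the $N$ columns have a nonzero entry in $D$. At most $\varepsilon n\delta/2$ columns have such an entry, and hence $P_n(Q)\le\varepsilon n^2\delta$.

(b) If $\delta\ge\lfloor k_C/2\rfloor$, then $\delta\ge k_C/3$, and so $P_n(Q)\le nF\le\varepsilon n^2\delta$.

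Otherwise $2(\delta+1)\le k_C$. The classes contain at least $N/3$ disjoint pairs of columns, and any $\delta+1$ such pairs would give $\delta+1$ independent vectors in $Q$. So $N\le3\delta$. Since $k_C\le F$, the hypothesis implies $\varepsilon n\ge3$, and again $P_n(Q)\le\varepsilon n^2\delta$.

In both parts, Theorem 1(a) applies. ∎

**Proof of Corollary 2.** We begin with necessity. The first condition in (1) follows from Theorem 1(b). So does the third, on taking $Q$ to be the coordinate subspace on $D$. For the second, the terms with $T_f\subseteq D$ sum to a tensor with at most $|D|$ nonzero slices, and such a tensor has rank at most $n|D|$.

For sufficiency, fix $Q$. Choose a maximal family of disjoint pairs $\{f_i,g_i\}$, $i\in[s]$, each lying within a class, together with pairwise disjoint two-element sets $D_i\subseteq T_{f_i}\cup T_{g_i}$. For each $i$ there is a scalar $\lambda_i\ne0$ with $v_i=c_{f_i}-\lambda_ic_{g_i}\in Q$.

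We claim that $s\le2\delta$. For each $i$ and each $l\in D_i$, mark one nonzero entry of $C$ in row $l$ and in column $f_i$ or $g_i$. Let $\mathbb L$ be the field generated by the unmarked entries and the $\lambda_i$. The $2s$ marked entries have transcendence degree at least $s$ over $\mathbb L$.

So for at least $s/2$ indices $i$ we can select one marked entry $\xi_i$, in a row $l_i\in D_i$, such that the selected entries are algebraically independent over $\mathbb L$. Consider the square matrix $(v_i(l_j))$ on these indices. Its off-diagonal entries lie in $\mathbb L$, and its $i$th diagonal entry is a nonconstant affine function of $\xi_i$ over $\mathbb L$. Its determinant is therefore nonzero, and $\delta\ge s/2$.

Let $D=\bigcup_iD_i$, so that $|D|\le4\delta$. Call a column *special* if it belongs to a chosen pair or is supported in $D$. There are at most $4\delta+r_0(D)$ special columns. By maximality, two non-special columns $f,g$ in one class satisfy $T_f\setminus D=T_g\setminus D=\{l\}$ for some $l$.

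The function $\phi_n$ is superadditive, and $\phi_n(r+1)-\phi_n(r)\le2n$. Hence
$$P_n(Q)\le2n\big(4\delta+r_0(D)\big)+\sum_{l\notin D}\phi_n(r_l(D))\le(8n+12\eta_0n^2)\,\delta .$$
Since $1\le F\le\eta_0n^2$, the right side is at most $20\sqrt{\eta_0}\,n^2\delta=\varepsilon n^2\delta$. Theorem 1(a) applies. ∎

**Proof of Corollary 3.** Let $R(D)$ be the number of columns with $|T_f\setminus D|\le1$. To verify (1) with $\eta=\eta_0$, it suffices to show that $R(D)\le\eta_0n|D|$ for all $D$. For $|D|>n_3/2$, this follows from the bound on $F$.

For $|D|\le n_3/2$, the variable $|T_f\setminus D|$ is binomial with mean at least $16\log(Fn_3)$. By Chernoff's bound, it is at most $1$ with probability at most $(Fn_3)^{-2}$. The columns are independent, so the probability that $R(D)>|D|$ for some such $D$ is at most
$$\sum_{j\ge0}n_3^{\,j}F^{j+1}(Fn_3)^{-2(j+1)}\le\frac2{Fn_3^2}.$$
Outside this event, $C$ has no zero column, and $R(D)\le|D|\le\eta_0n|D|$ for all such $D$. Corollary 2 applies. ∎
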